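# Exact distributed resource allocation under measurable false data injection attacks of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed resource allocation for first-order agents with unknown locally Lipschitz dynamics and smooth strongly convex costs on a connected undirected graph. An eavesdropping attacker adds false data to every actuator and every link. Cai, Nan and Gao reached a neighborhood of the optimal allocation under bounded attacks with bounded derivatives. We remove both bounds and the residual error. Link attacks need only be measurable, and actuator attacks locally integrable. The agents share a clock, measure their own decisions, and use continuous-time links with a known latency $\sigma\ge0$. In this model, almost sure convergence to the optimal allocation can be guaranteed if and only if the attacker's reaction time exceeds the round-trip time $2\sigma$. The algorithm uses private random numbers, no shared secret, and signals of arbitrarily small amplitude. Almost surely, it takes finitely many link samples in every bounded time interval. It converges exponentially if a bound on the problem constants is known, and at any prescribed exponential rate, without such a bound, if $\sigma=0$. No deterministic algorithm withstands this class of attacks.

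**Index Terms:** distributed algorithm, resource allocation, false data injection attack, unbounded attack, randomized algorithm.

## I. Introduction

In distributed resource allocation, agents divide a common resource at minimum total cost by exchanging information with their neighbors. Economic dispatch in power systems is a standard example. Over reliable networks, the problem is solved by weighted gradient methods [2] and primal-dual dynamics [3]. A false data injection (FDI) attack disrupts these algorithms by adding signals to the control inputs and to the exchanged information.

The closest work is that of Cai, Nan and Gao [1], who compensate such attacks by extended state observers with gain $w_0$. Their main result, [1, Theorem 2], is
$$\limsup_{t\to\infty}\|X(t)-X^*\|=O(1/w_0).$$
It requires bounded attacks with bounded derivatives, and a bounded derivative of the unknown nonlinearity along the trajectory. Moreover, the observer [1, eq. (19)] is driven by the uncompromised variables of the neighbors, which an agent with attacked links does not receive.

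Later work on related control problems admits larger attacks. Wang *et al.* [4] and Rajabinezhad and Zuo [5] prove ultimate boundedness under attacks with an exponential envelope. Locally unbounded and super-exponential attacks are explicitly excluded in [5]. Byzantine models [6]–[8] allow messages to be replaced, but restrict how many agents or links are attacked. Related coding results for two-way channels bound the attacker's power [9] or require finitely many corruptions [10]. We know of no earlier exact convergence result in which all links are attacked forever, with no restriction on amplitude, growth or continuity.

Our approach uses the only regularity that remains: a measurable signal is nearly constant, in measure, just before a randomly chosen instant. An agent switches a probe at such an instant, and its neighbor sends a bit by echoing or suppressing the probe. The difficulty is that the time scale on which the attack becomes nearly constant is unknown and can be arbitrarily small. We give a sampling rule that finds a suitable scale, with an error bound independent of the attack. The contributions are as follows.

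1) A resilient algorithm is constructed that converges almost surely to the exact optimal allocation. It tolerates measurable attacks on all links and locally integrable attacks on all actuators, provided that the attacker reacts more slowly than a round trip on a link (Theorem 2). For instantaneous links, any positive reaction time suffices.

2) The condition on the reaction time is shown to be necessary for every algorithm. Randomization is also necessary. For positive latency and bounded signals, the number of link samples cannot be bounded in advance (Theorem 1).

3) For the attacks of [1], one tuning of the algorithm converges exactly for every outcome of the random numbers, whatever the reaction time. Another tuning, which needs a bound on the problem constants and keeps the reaction time condition, has a bounded sampling rate. Both use bounded control inputs.

Several ingredients come from earlier work. Random probing appears in physical watermarking [11] and challenge-response sensing [12]. Comparing a response time with a round trip is the idea of distance bounding [13]. Our first impossibility proof uses the symmetrization argument for arbitrarily varying channels [14]. Prediction of arbitrary signals is studied, in other models, in [15], [16]. The allocation iteration combines [2] with zooming quantization [17], [18], and the actuator is driven by a funnel controller [19], [20]. The main new steps are Lemmas 1 and 2, which provide reliable communication under measurable attacks.

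Section II formulates the problem. Section III proves the impossibility results. Section IV designs and analyzes the resilient algorithm. Section V gives an example, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. The operator $\mathrm{col}$ stacks vectors, and $\otimes$ is the Kronecker product. For $z\in\mathbb R$, $\mathrm{frac}(z)\in[0,1)$ is its fractional part and $\langle z\rangle$ is its distance to the nearest integer. Measurable means Borel measurable, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$.

## II. Problem Formulation

### A. Resource Allocation Problem

The agents $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, are to solve
$$\min\ \sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i,\tag{1}$$
where $x_i,d_i\in\mathbb R^n$ and agent $i$ knows $f_i$ and $d_i$. Write $X=\mathrm{col}(x_1,\dots,x_N)$ and $F(X)=\mathrm{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$.

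**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, $\mu>0$, and has an $l$-Lipschitz gradient.

Problem (1) then has a unique solution $X^*$, at which all the gradients $\nabla f_i(x_i^*)$ are equal.

### B. Agent's Dynamics

Agent $i$ has control input $u_i$, suffers an actuator attack $u_i^a$, and obeys
$$\dot x_i=g_i(x_i)+u_i+u_i^a.\tag{2}$$
The communication graph $\mathcal G$ has $N_e$ edges, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise.

**Assumption 2.** The unknown functions $g_i$ are locally Lipschitz, and $\mathcal G$ is undirected and connected. The agents have a common clock. Their measurements of their own decisions and their internal computations are not attacked. Each edge carries two scalar continuous-time signals in each direction, with a known constant latency $\sigma\ge0$.

The Laplacian $L$ has eigenvalues $0=\rho_1<\rho_2\le\dots\le\rho_N$. In [1], $\sigma=0$ and each edge carries $2n$ scalar signals in each direction.

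### C. Distributed Resource Allocation Algorithm

A *distributed algorithm* gives each agent a measurable causal rule for its control input and transmitted signals. The rule may use the agent's data, decision, received signals and private random numbers. It may also use $\mathcal G$, $\mu$ and $l$. Different agents have independent random numbers. The closed loop is required to have a unique run for each value of the random numbers. Nothing is transmitted before time zero.

### D. Attack Model

A transmitted signal $y$ is received as
$$y^c(t)=y(t-\sigma)+y^a(t).\tag{3}$$
Each signal on each link has its own real-valued attack $y^a$. The attacker knows the algorithm and all problem data, and records every transmitted signal.

**Assumption 3** (reaction time $\tau\ge0$). The values $y^a(t)$ are determined by $t$, the signals transmitted up to time $t-\tau$, and a random seed independent of the agents' random numbers. They are jointly measurable in time, the seed and those numbers. The actuator attacks are arbitrary locally integrable signals.

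A link attack that is a fixed measurable function of time satisfies Assumption 3 for every $\tau$. The agents need not know $\tau$.

## III. Limits of Robustness of Distributed Resource Allocation Algorithms

This section identifies three situations in which no error bound can be guaranteed.

**Theorem 1.** *Suppose that Assumption 2 holds. Fix a distributed algorithm and $R>0$. In each case below, there are a problem with quadratic costs and $g_i=0$, and an attack on the links into agent 1 alone, such that*
$$\mathbb P\Big(\limsup_{t\to\infty}\|X(t)-X^*\|\ge R\Big)\ge\frac13.\tag{4}$$

*1) The attack is allowed a reaction time $\tau\le2\sigma$.*

*2) The algorithm is deterministic.*

*3) The latency is positive, transmitted signals are always bounded by $A>0$, and agent 1 bases its control input on at most $S_k$ scalar link samples in $[k\sigma,(k+1)\sigma)$, $k\ge0$. Here $S_k\ge1$ is any sequence fixed in advance. Sampling instants may depend on the agent's random numbers and earlier samples.*

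*In cases 2) and 3), the attack is a fixed function of time. In cases 1) and 2), it is bounded by $A$ if the algorithm's signals always are.*

*Proof:* Let $f_i(x)=\|x\|^2/2$, $x_i(0)=0$ and $d_1=0$, and fix a unit vector $\mathbf e$. Define two problems by $d_j=\pm\frac{NR}{N-1}\mathbf e$ for $j\ge2$. Their solutions have $x_1^*=\pm R\mathbf e$. Every trajectory satisfies
$$\limsup_{t\to\infty}\|x_1(t)-R\mathbf e\|+\limsup_{t\to\infty}\|x_1(t)+R\mathbf e\|\ge2R.$$
So if $x_1(\cdot)$ has the same law in both problems, one of them satisfies (4), even with $1/2$ in place of $1/3$.

1) If $\sigma=0$, then $\tau=0$, and the attacker cancels every signal sent to agent 1. That agent receives zero in both problems.

If $\sigma>0$, take two copies of the subnetwork of agents $2,\dots,N$, one for each problem, with independent random numbers. Feed the transmissions of agent 1 to both copies. Let agent 1 receive the sum of their transmissions. This system is solved on successive intervals of length $\sigma$.

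The contribution of either copy to what agent 1 receives at time $t$ depends only on that copy's random numbers and on what agent 1 sent up to time $t-2\sigma\le t-\tau$. The attacker can therefore simulate either copy while the other is real. The same system is thus an attacked run of both problems.

2) In each problem, run the algorithm with the signals received by agent 1 set to zero. The signals that would have reached it are fixed functions of time. Injecting their negatives reproduces this run, so $x_1(\cdot)$ is the same in both problems.

3) Call $[k\sigma,(k+1)\sigma)$ block $k$, and put $V_k=24\cdot2^kAS_k$. We may assume that no signal is sampled twice at the same instant. Consider an ideal experiment in which each sample in block $k$ is replaced by an independent uniform variable on $[0,V_k]$. In this experiment, agent 1 behaves identically in the two problems.

Divide block $k$ into equal cells. Choose them so short that, in the ideal experiment, some cell contains two samples of the same signal with probability at most $2^{-k}/24$. In the real system, add to each incoming signal an independent constant on each cell, uniform on $[0,V_k]$.

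The signals arriving in block $k$ were sent before the block began, so they are independent of its constants. Condition on the agents' random numbers, the constants of earlier blocks, and the constants of cells already sampled. A sample in a new cell is then uniform on a translate of $[0,V_k]$ by at most $A$. Its law is within total variation distance $A/V_k$ of the ideal law.

Coupling the samples one at a time, the real and ideal experiments agree except with probability at most
$$\sum_{k\ge0}\Big(\frac{2^{-k}}{24}+\frac{S_kA}{V_k}\Big)=\frac16.$$
Hence one problem has failure probability at least $1/2-1/6$. By Fubini's theorem, some fixed realization of the attack satisfies (4). ∎

**Remark 1.** The proof does not use the number of signals per edge. Additional attacked channels therefore do not remove any of the three obstructions.

## IV. Resilient Distributed Resource Allocation Algorithm

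The design has four parts: a predictor for the attack, a link protocol, a quantized allocation iteration, and a tracking controller.

### A. Prediction of a Measurable Signal

Let $w:[0,2h]\to\mathbb R$ be an unknown measurable function, and let $\theta$ be uniform on $[h,2h]$. We predict $w(\theta)$ modulo 1 from samples taken before $\theta$.

Given $0<h_1\le h/2$, define, for $\nu\ge1$,
$$\eta=\frac1{150},\qquad M_\nu=3600\nu,\qquad\delta_\nu=\frac{h_\nu}{M_\nu},\qquad h_{\nu+1}=\frac{\eta\delta_\nu}{2}.$$
Let $\mathcal C=\{0,\frac18,\dots,\frac78\}$. A value $z$ *agrees* with $c\in\mathcal C$ if $\langle z-c\rangle<1/8$.

At stage $\nu$, the predictor reads the $M_\nu$ values $w(\theta-o_{\nu k})$, where
$$o_{\nu k}\ \text{ is uniform on }\ [(k-1+\eta)\delta_\nu,\ k\delta_\nu],\qquad k=1,\dots,M_\nu.\tag{5}$$
The offsets are independent of each other and of $\theta$. If at most $\eta M_\nu$ of these values disagree with some $c\in\mathcal C$, the predictor stops and outputs the least such $c$. Otherwise it goes to stage $\nu+1$.

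Each stage ends before the next begins, and all samples precede $\theta$. The procedure is therefore causal.

The analysis uses the one-sided maximal inequality of F. Riesz [21]. For a measurable set $E\subset\mathbb R$ of finite measure and $0<\kappa<1$, put
$$E^+=\{t:\ |E\cap[t-\epsilon,t]|>\kappa\epsilon\ \text{ for some }\epsilon>0\}.$$
The inequality states that $|E^+|\le|E|/\kappa$. Almost every point of $E$ belongs to $E^+$ by the Lebesgue density theorem. Hence
$$|E^+\setminus E|\le(\kappa^{-1}-1)|E|.\tag{6}$$

**Lemma 1.** *For every measurable $w$, the following statements hold.*

*1) If $|w(t)-w(\theta)|<1/16$ on $[\theta-h_\nu,\theta]$, the predictor stops by stage $\nu$. If this holds for $\nu=1$, its output satisfies $\langle w(\theta)-c\rangle<1/4$.*

*2) The predictor stops almost surely, and $\mathbb P(\langle w(\theta)-c\rangle\ge1/4)\le1/8$.*

*Proof:* Choose $c'\in\mathcal C$ with $\langle w(\theta)-c'\rangle\le1/16$. Every sample at distance less than $1/16$ from $w(\theta)$ agrees with $c'$. This gives the stopping claim in 1). If $\nu=1$, one of these samples also agrees with the output $c$, so $\langle w(\theta)-c\rangle<3/16$.

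For 2), regard the test of each stage as defined whether or not that stage is reached. Stage $\nu$ fails only if more than $\eta M_\nu$ samples differ from $w(\theta)$ by at least $1/16$. By Markov's inequality, this has probability at most
$$\eta^{-1}\sup_{0\le o\le h_\nu}\mathbb P\big(|w(\theta-o)-w(\theta)|\ge1/16\big).$$
By Lusin's theorem, $w$ equals a uniformly continuous function outside a set of arbitrarily small measure. The bound therefore tends to zero as $\nu\to\infty$, and the predictor stops almost surely.

To bound the error, let $E_c$ be the set of $t\in[0,2h]$ at which $w(t)$ agrees with $c$. Each $t$ lies in at most two of these sets, so $\sum_c|E_c|\le4h$. Applying (6) with $\kappa=1-3\eta=49/50$ gives
$$\mathbb P\Big(\theta\in\bigcup_{c\in\mathcal C}(E_c^+\setminus E_c)\Big)\le\frac4{49}.\tag{7}$$

Now fix $c$ and $\nu$, and condition on a value $\theta\notin E_c^+$. The complement of $E_c$ has measure at least $3\eta h_\nu$ in $[\theta-h_\nu,\theta]$. The sampling intervals in (5) omit only measure $\eta h_\nu$. Thus the number $Z$ of samples disagreeing with $c$ is a sum of independent Bernoulli variables with $\mathbb EZ\ge2\eta M_\nu$. The Chernoff bound gives
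$$\mathbb P(Z\le\eta M_\nu)\le\mathbb P(Z\le\tfrac12\mathbb EZ)\le e^{-\mathbb EZ/8}\le e^{-6\nu}.$$
Sum over $c$ and $\nu$ and add (7). The probability of an output $c$ with $\theta\notin E_c$ is at most
$$\frac4{49}+\frac8{e^6-1}<\frac18.\qquad∎$$

### B. Probe-Based Link Protocol

Fix an amplitude $A>0$ and an integer $m_0\ge2$. Time is divided into rounds by a fixed schedule. In a round $[T,T+H+2\sigma)$, each agent sends a word of $B\ge1$ bits to its neighbors. We describe how agent $i$ reads the word of a neighbor $j$. The reverse direction uses the other two signals on the edge.

*Echo.* Divide $[T,T+H)$ into $B$ equal parts, one per bit. Let $b(t)\in\{0,1\}$ be the bit assigned to time $t$, with $b=0$ in the rest of the round. Agent $i$ transmits the probe $y=Ap$, where $p(t)\in\{0,\frac12\}$ is right-continuous. Agent $j$ receives $y^c$ and returns
$$A\,b(t-\sigma)\,\mathrm{frac}\big(y^c(t)/A\big).\tag{8}$$
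Denote the attacks on the probe and the echo by $\alpha$ and $\beta$. Let $AY(t)$ be the echo received by agent $i$ at time $t+2\sigma$. By (3) and (8),
$$Y(t)\equiv b(t)p(t)+\frac{b(t)\alpha(t+\sigma)+\beta(t+2\sigma)}{A}\pmod1.\tag{9}$$

*Votes.* Agent $i$ keeps an integer *level* $m$ for this link, initially $m_0$. It sets $s=\lceil\log_2(Bm^2)\rceil$ and divides the part belonging to each bit into $2s+1$ equal slots. In a slot $[t_0,t_0+3h)$, it uses fresh random numbers to do the following.

1. Draw $\theta$ uniformly from $[t_0+h,t_0+2h]$, and switch $p$ to its other value at time $\theta$.
2. Apply the predictor to $Y$, with time origin $t_0$ and $h_1=h/m$, to obtain $c$.
3. Read $Y(\theta)$. Vote 0 if $\langle Y(\theta)-c\rangle<1/4$, and vote 1 otherwise.

For definiteness, the vote is 0 if the predictor does not stop.

*Decoding.* Each bit is decoded by majority. At the end of the round, $m$ increases by one if the votes on some bit were not unanimous. Agent $j$ needs to know neither the level nor the slots.

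Within a slot, $b$ is constant. Define
$$w(t)=b\,p(t_0)+\frac{b\,\alpha(t+\sigma)+\beta(t+2\sigma)}A.\tag{10}$$
By (9), $Y(t)\equiv w(t)$ for $t<\theta$, while $Y(\theta)\equiv w(\theta)+b/2$. Since $\langle z+\frac12\rangle=\frac12-\langle z\rangle$,
$$\langle w(\theta)-c\rangle<1/4\quad\Longrightarrow\quad\text{the vote equals }b.\tag{11}$$

**Lemma 2.** *Suppose that Assumptions 2–3 hold with $\tau>2\sigma$. Let the words of each round be determined by the problem data and the words decoded in earlier rounds. Then almost surely every predictor stops. On each directed link, the expected number of wrongly decoded words over the infinite horizon is at most $1/(m_0-1)$.*

*Proof:* Since $\tau>0$ and echoes are not echoed again, all link signals are uniquely constructed on successive intervals of length $\tau$.

Fix a directed link and number its slots consecutively. Let $\mathcal F_k$ be generated by the attacker's seed, all random numbers of the other directed links, and the random numbers of slots $1,\dots,k$ of this link. The position, level and true bit of slot $k$ are $\mathcal F_{k-1}$-measurable.

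The random numbers of slots $k,k+1,\dots$ affect no transmitted signal before the switching time $\theta$ of slot $k$. Indeed, they act only through later probe switches and through votes, which are first used when the round ends.

Compare the actual run with the run in which this switch is placed at $t_0+2h$. The two runs have the same transmissions on $[0,\theta)$. Let $w^0$ be the function (10) in the second run, restricted to $[t_0,t_0+2h]$.

The attack values in (10) at time $t$ depend only on the seed and on transmissions up to time $t+2\sigma-\tau<t$. Consequently, $w^0$ is $\mathcal F_{k-1}$-measurable, and $w=w^0$ on the closed interval $[t_0,\theta]$. The predictor uses its samples only modulo 1. Conditionally on $\mathcal F_{k-1}$, it therefore acts on the fixed measurable function $w^0$.

It follows that vote $k$ is $\mathcal F_k$-measurable. By Lemma 1 and (11), its predictor stops almost surely and
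$$\mathbb P(\text{vote }k\text{ is wrong}\mid\mathcal F_{k-1})\le1/8.\tag{12}$$

Call a round *tainted* if it contains a wrong vote on this link. Fix $m$ and $q\ge1$. The index of the first wrong vote in the $q$th tainted round at level $m$ is a stopping time. Condition on the history at that index, when it is finite.

For the word to be decoded wrongly, at least $s$ later votes on one of its bits must be wrong. By (12), any $s$ specified later votes are all wrong with probability at most $8^{-s}$. The conditional probability of a wrong word is thus at most
$$B\binom{2s+1}{s}8^{-s}\le B\,2^{-s}\le m^{-2}.\tag{13}$$

If a tainted round is decoded correctly, some bit has both wrong and correct votes. The level then increases and never returns to $m$.

Let $Z_m$ count the wrong words at level $m$. The event $Z_m\ge q$ requires the first $q$ tainted rounds at that level all to be decoded wrongly. By (13), $\mathbb P(Z_m\ge q)\le m^{-2q}$. Hence
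$$\mathbb E\sum_{m\ge m_0}Z_m\le\sum_{m\ge m_0}\frac1{m^2-1}\le\frac1{m_0-1}.\qquad∎$$

### C. Quantized Allocation Iteration

The iteration is restarted in epochs of increasing length, so that finitely many wrong words have no lasting effect. Define
$$K^*=\max\Big\{2,\ l\rho_N,\ \frac4{\mu\rho_2},\ \sqrt{Nn}\Big\}.$$
The agents use a common constant $D>0$ and a common integer sequence $(K_r)_{r\ge0}$ of one of two kinds.

- *Fixed tuning:* $K_r$ is a constant not smaller than $K^*$.
- *Growing tuning:* $K_r$ is nondecreasing, $2\le K_r\le K_0+r$, and $K_r\to\infty$.

The growing tuning, for example $K_r=r+2$, requires no knowledge of $K^*$.

Epoch $r$ consists of $J_r=2^rK_r^2$ rounds, with $H=D/K_r^2$ and $B=n\lceil\log_2(4K_r^3+1)\rceil$. Its starting time $T_r$ satisfies
$$T_0=0,\qquad T_{r+1}-T_r=2^r(D+2\sigma K_r^2).\tag{14}$$

Within the epoch, write $K=K_r$ and $\Delta_k=2^r(1-K^{-2})^k$. Let $Q$ round each coordinate to a nearest integer and clip it to $[-2K^3,2K^3]$. Starting from $\xi_i^0=d_i$ and $v_i^{-1}=0$, agent $i$ computes, for $k=0,\dots,J_r-1$,
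$$
\begin{aligned}
q_i^k&=Q\big((\nabla f_i(\xi_i^k)-v_i^{k-1})/\Delta_k\big),\\
v_i^k&=v_i^{k-1}+\Delta_kq_i^k,\\
\xi_i^{k+1}&=\xi_i^k-\frac1K\sum_{j=1}^Na_{ij}(v_i^k-v_j^k).
\end{aligned}\tag{15}
$$
Its word in round $k$ encodes $q_i^k$. In the last line, it uses its own copy of $v_j^k$, computed from the decoded words. Invalid words are read as zero. The output of the epoch is $\Xi_r=\mathrm{col}(\xi_1^{J_r},\dots,\xi_N^{J_r})$.

**Lemma 3.** *Suppose that Assumptions 1–2 hold. There is an $r_0$, depending only on the problem, the graph and the tuning, such that every epoch $r\ge r_0$ without wrong words satisfies*
$$\|\Xi_r-X^*\|\le\frac{K_r^3\,2^r}{2l}\,e^{-2^r}.\tag{16}$$

*Proof:* Take $r$ large enough that $K\ge K^*$, and stack the local variables into $\xi^k$ and $v^k$. Put $\mathbf L=L\otimes I_n$. On the range of $\mathbf L$, define $\|z\|_*^2=z^T\mathbf L^\dagger z$, where $\dagger$ denotes the pseudoinverse. On this range,
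$$\rho_2\|z\|_*^2\le\|z\|^2\le\rho_N\|z\|_*^2.$$
Also, $\|\mathbf Lz\|_*\le\sqrt{\rho_N}\|z\|$ for every $z$.

Iteration (15) preserves $\sum_i\xi_i^k$, so $\tilde\xi^k=\xi^k-X^*$ lies in the range of $\mathbf L$. Moreover, $\mathbf LF(X^*)=0$. Let $G=F(\xi^k)-F(X^*)$. Strong convexity and cocoercivity give $G^T\tilde\xi^k\ge\mu\|\tilde\xi^k\|^2$ and $\|G\|^2\le l\,G^T\tilde\xi^k$. Using $K\ge K^*$, we obtain
$$
\begin{aligned}
\|\tilde\xi^k-K^{-1}\mathbf LG\|_*^2
&=\|\tilde\xi^k\|_*^2-2K^{-1}G^T\tilde\xi^k+K^{-2}G^T\mathbf LG\\
&\le\|\tilde\xi^k\|_*^2-K^{-1}G^T\tilde\xi^k\\
&\le(1-\mu\rho_2/K)\|\tilde\xi^k\|_*^2\\
&\le(1-2K^{-2})^2\|\tilde\xi^k\|_*^2.
\end{aligned}\tag{17}
$$

Set $\Gamma=K\sqrt{\rho_NNn}/2$. We prove by induction that $\|\tilde\xi^k\|_*\le\Gamma\Delta_k$ and that no clipping occurs at step $k$. Both claims hold at $k=0$ for large $r$, since $\Delta_0=2^r$ and $\xi^0$ is fixed.

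Suppose they hold at step $k$. Then $\|v^k-F(\xi^k)\|_\infty\le\Delta_k/2$, and (17) yields
$$\|\tilde\xi^{k+1}\|_*\le(1-2K^{-2})\Gamma\Delta_k+\frac{\sqrt{\rho_NNn}}{2K}\Delta_k=\Gamma\Delta_{k+1}.$$
For $k'\in\{k,k+1\}$, it follows that
$$l\|\tilde\xi^{k'}\|\le l\sqrt{\rho_N}\,\Gamma\Delta_{k'}\le K^3\Delta_{k'}/2.\tag{18}$$
Since $\Delta_k\le\frac43\Delta_{k+1}$,
$$\|F(\xi^{k+1})-v^k\|_\infty\le\frac{K^3}2(\Delta_{k+1}+\Delta_k)+\frac{\Delta_k}2\le2K^3\Delta_{k+1}.$$
So no clipping occurs at step $k+1$, which completes the induction. Finally, (18) and $\Delta_{J_r}\le2^re^{-2^r}$ give (16). ∎

### D. Tracking Controller

Let $\chi=\mathrm{col}(\chi_1,\dots,\chi_N)$ be affine on each epoch, with
$$\chi(T_0)=\chi(T_1)=X(0),\qquad\chi(T_{r+2})=\Xi_r\quad(r\ge0).$$
Agent $i$ can generate $\chi_i$ causally, because it knows its component of $\Xi_r$ at time $T_{r+1}$. It applies
$$u_i=-\phi\big(e^{t/D}(x_i-\chi_i)\big),\qquad\phi(z)=\frac z{1-z^2},\tag{19}$$
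where the increasing bijection $\phi:(-1,1)\to\mathbb R$ acts on each coordinate.

A *solution* of (2), (19) is a locally absolutely continuous $x_i$, with locally integrable $u_i$, that satisfies both equations almost everywhere. The next lemma extends the usual funnel argument [19] to locally integrable attacks. It uses an approximation familiar from monotone evolution equations [22].

**Lemma 4.** *Let $g_i$ be locally Lipschitz and $u_i^a$ locally integrable. Then (2), (19) has a unique solution on $[0,\infty)$, and*
$$\|x_i(t)-\chi_i(t)\|_\infty\le e^{-t/D},\qquad t\ge0.\tag{20}$$
*If $u_i^a$, $\chi_i$ and $\dot\chi_i$ are bounded, so is $u_i$.*

*Proof:* Omit the index $i$ and fix a finite horizon. First let $u^a$ be bounded. The variable $z=e^{t/D}(x-\chi)$ starts at zero and satisfies
$$e^{-t/D}\dot z=\zeta-\phi(z),\qquad\zeta=g(x)+u^a-\dot\chi+D^{-1}e^{-t/D}z.$$
A local solution exists by Carathéodory's theorem. While $z\in(-1,1)^n$, the state $x$ lies in a fixed compact set, so $\|\zeta\|_\infty\le U$ for a constant $U$.

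Whenever $|\phi(z_k)|>U$, the coordinate $|z_k|$ decreases. Hence $\|\phi(z)\|_\infty\le U$, and the solution extends over the whole horizon. Under the boundedness assumptions of the lemma, $U$ does not depend on the horizon, which proves the last claim.

Next, every solution satisfies (20) by continuity. Consider two solutions $(x,u)$ and $(\bar x,\bar u)$ with integrable attacks $u^a$ and $\bar u^a$. Let $l_g$ be a Lipschitz constant of $g$, in the norm $\|\cdot\|_1$, on the compact set determined by (20). Since $\phi$ is increasing, almost everywhere
$$\frac d{dt}\|x-\bar x\|_1+\|u-\bar u\|_1\le l_g\|x-\bar x\|_1+\|u^a-\bar u^a\|_1.\tag{21}$$
Gronwall's inequality gives uniqueness.

Now approximate an integrable $u^a$ in $L^1$ by bounded signals. By (21), the corresponding states converge uniformly and the inputs converge in $L^1$. The limits satisfy (2) in integral form. Along a subsequence, the inputs converge almost everywhere to finite values. The identity $e^{t/D}(x-\chi)=\phi^{-1}(-u)$ therefore passes to the limit almost everywhere. This proves existence on every finite horizon. ∎

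### E. Convergence of the Resilient Algorithm

The resilient algorithm consists of the link protocol, iteration (15) and controller (19). By construction, all transmitted signals lie in $[0,A)$. Put
$$\bar D=\sup_r\,(D+2\sigma K_r^2).$$
This number is finite under the fixed tuning. If $\sigma=0$, it equals $D$ under either tuning.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $\tau>2\sigma$. Choose any $A,D>0$, $m_0\ge2$ and either tuning. Then, almost surely, each agent takes finitely many link samples in every bounded time interval, and*
$$\lim_{t\to\infty}X(t)=X^*.\tag{22}$$
*If $\bar D<\infty$, there is an almost surely finite $C$ such that*
$$\|X(t)-X^*\|\le C\,e^{-t/(16\bar D)},\qquad t\ge0.\tag{23}$$
*In that case, with probability at least $1-2N_e/(m_0-1)$, (23) holds with a deterministic constant that depends neither on the attack nor on the $g_i$. If the actuator attacks are bounded, the control inputs are almost surely bounded.*

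*Proof:* A bounded interval meets finitely many slots, and almost surely all predictors stop by Lemma 2. This proves the sampling claim.

The same lemma bounds the expected number of wrong words on all $2N_e$ directed links by $2N_e/(m_0-1)$. This number is therefore almost surely finite, and it is zero with at least the stated probability.

Consider any run with finitely many wrong words. Lemma 3 applies to all sufficiently late epochs. Since $K_r\le K_0+r$, there is a finite $C_1$ such that
$$\|\Xi_r-X^*\|\le C_1e^{-2^{r-1}}\qquad\text{for all }r\ge0.$$
For $t\in[T_{r+2},T_{r+3}]$, the reference $\chi(t)$ is a convex combination of $\Xi_r$ and $\Xi_{r+1}$. By (20),
$$\|X(t)-X^*\|\le C_1e^{-2^{r-1}}+\sqrt{Nn}\,e^{-t/D}.$$
This proves (22). If $\bar D<\infty$, then (14) gives $t\le2^{r+3}\bar D$, so $2^{r-1}\ge t/(16\bar D)$. Enlarging the constant to cover $[0,T_2]$ by means of (20), we obtain (23).

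If no word is wrong, $\chi$ is a deterministic function that depends neither on the attack nor on the $g_i$. The same is then true of the constant.

Finally, $\chi$ and $\dot\chi$ are bounded, because $(\Xi_r)$ is bounded and each epoch lasts at least $D$. The claim on the inputs follows from Lemma 4. ∎

**Remark 2.** Theorems 1 and 2 give a sharp criterion. Under Assumptions 1–2, some distributed algorithm converges almost surely to $X^*$, for every problem and every attack satisfying Assumption 3, **if and only if $\tau>2\sigma$**. The size of the attack plays no part in this criterion.

The same algorithm has stronger properties when the link attacks are regular.

**Theorem 3.** *Suppose that Assumptions 1–2 hold. Consider any run in which the link attacks are uniformly continuous on $[0,\infty)$ and the actuator attacks are locally integrable. The attacks may depend arbitrarily on the agents' random numbers. Then every predictor stops, and the following statements hold.*

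*1) Under the growing tuning, (22) holds, and (23) holds if $\sigma=0$. Bounded actuator attacks give bounded control inputs.*

*2) Under the fixed tuning, consecutive samples and consecutive probe switches on each directed link are separated by a positive minimum time.*

*Proof:* By uniform continuity, there is an $\bar h>0$ such that, in every slot, the function (10) varies by less than $1/16$ over intervals of length at most $\bar h$. By part 1) of Lemma 1, each predictor stops by the first stage with $h_\nu\le\bar h$. By the same lemma and (11), a vote is correct whenever $h_1\le\bar h$. Note that $h_1\le D/(mK_r^2)$.

1) Since $K_r\to\infty$, all votes in sufficiently late epochs are correct. The proof of Theorem 2 applies to any such run.

2) Once $m\ge D/\bar h$, all votes are correct and the level stops increasing. Thus $m$, $h$ and $h_1$ take finitely many values, and the number of stages is uniformly bounded. By (5), a sample of stage $\nu$ precedes the next sample by at least $\eta\delta_\nu/2$. The switch and the final sample of a slot precede its end by at least $h$. These gaps have a positive minimum. ∎

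**Remark 3.** The attacks of [1] have bounded derivatives and are therefore uniformly continuous. Take $\sigma=0$ and $K_r=r+2$. Theorem 3 then replaces the residual $O(1/w_0)$ by exact convergence at the freely chosen rate $1/(16D)$. This holds for every outcome of the random numbers. It uses no global constants and no uncompromised neighbor variables.

**Remark 4.** Under the fixed tuning, the level in the $k$th round of the run is at most $m_0+k$. Each probe thus switches only $O(t\log t)$ times in $[0,t]$, whatever the attack. A rough attack is paid for mainly by local sampling, as case 3) of Theorem 1 anticipates. The results rely on exact knowledge of $\sigma$, ideal point samples, a continuous-time echo for each neighbor, and unsaturated actuators. The gain in (19) grows with time even when the input stays bounded.

## V. An Example

We evaluate the design for the four-generator dispatch problem of [1], on a path with unit weights. The dynamics have $g_i(x)=\sin x$, the demands are $30,40,40,35$, and the marginal costs are
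$$4x_1+3,\qquad2x_2+4,\qquad x_3+5,\qquad3x_4+2.$$
The common optimal marginal cost is $73.64$, and
$$X^*=\mathrm{col}(17.66,\ 34.82,\ 68.64,\ 23.88).$$
Here $\mu=1$, $l=4$, $\rho_2=2-\sqrt2$ and $\rho_4=2+\sqrt2$. The fixed tuning $K_r=14$ is admissible and gives words of $B=14$ bits. With $m_0=1000$, each bit initially receives 49 votes.

Let $(t_k)_{k\ge1}$ enumerate the nonnegative rationals. Attack every link signal and every actuator by
$$y^a(t)=e^{e^t}\sum_{k\ge1}\frac{2^{-k}}{|t-t_k|^2},\qquad u_i^a(t)=e^{e^t}\sum_{k\ge1}\frac{2^{-k}}{|t-t_k|^{1/2}},$$
with value zero wherever a series diverges. The second series is locally integrable. The first converges almost everywhere, because the sum of the fourth roots of its terms is locally integrable.

Both attacks are unbounded on every interval and exceed every exponential envelope. The link attack is not integrable on any interval. They therefore lie outside the attack classes of [1], [4] and [5].

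For $\sigma=0$ and any $A>0$, Theorem 2 gives $\|X(t)-X^*\|=O(e^{-t/(16D)})$ almost surely. With probability at least $1-6/999>0.99$, no word is ever decoded wrongly. Each generator then stays within $e^{-t/D}$ of its attack-free reference for all $t\ge0$.

## VI. Conclusions

For synchronized first-order agents with smooth strongly convex costs and links of known latency, exact resource allocation has been obtained without any bound on the size or derivative of additive FDI attacks. Almost sure convergence under all measurable link attacks and locally integrable actuator attacks is possible exactly when the attacker's reaction time exceeds the round-trip time, and it requires randomization. The numerical constants have not been optimized. Uncertain latency and band-limited links are natural topics for further study.
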